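# A Gaussian Dichotomy for Learning Costly Information Disclosure under I.I.D. Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quadratic Bayesian persuasion with an entropy cost and a Gaussian prior, a sender can learn to signal to receivers of unknown types in polynomial time and with logarithmic regret. We show that this tractability singles out the Gaussian. Fix any non-Gaussian law that has finite moments of all orders and can be efficiently computed and sampled. Let the $d$ coordinates of the state be independent with this law, and charge the sender for mutual information. Unless the polynomial hierarchy collapses, no polynomial-time sender has regret at most $d^{1-\alpha}T+\mathrm{poly}(d)T^{1-\alpha}$ over $T$ rounds, for any $\alpha>0$. In comparison, disclosing nothing has regret at most $dT$. For each such law, it is also NP-hard to approximate the value of the static game within $d^{1-\alpha}$. The same holds for the rate–distortion Lagrangian under weighted squared error. Without a signaling cost, we prove the two lower bounds for the game when the coordinates are fair coins.

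## I. INTRODUCTION

Consider a marketplace that describes its listings to a stream of buyers. A listing has many attributes, each buyer weighs them differently, and precise descriptions are expensive to produce. The marketplace has to fix the format of its reports before it meets the next buyer. If the attributes are Gaussian, it can tune this format by gradient descent on a covariance matrix. Actual attributes are counts, ratings and yes/no answers. One might expect a similar method to work for them, at least when they are independent and close to Gaussian.

Bayesian persuasion [1] models such an interaction as a game in which a sender commits to a signal and a Bayesian receiver acts on it. Its costly version [2] charges for the reduction in uncertainty, as does the theory of rational inattention [3]. With quadratic costs and a Gaussian prior, these problems reduce to convex programs over covariance matrices [4], [5]. For finitely many states, quadratic persuasion is a completely positive program [6].

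Online persuasion was introduced in [7], where efficient no-regret learning is ruled out for general finite games. Further rates and algorithms appear in [8]. Velicheti, Bastopcu, Etesami and Başar [9] avoid this barrier in the linear quadratic Gaussian model. Their sender runs in polynomial time, and an entropy cost improves its regret from $\mathcal O(\sqrt T)$ to $\mathcal O(\log T)$. They close by proposing an extension to other priors.

We settle this question for i.i.d. priors with a mutual information cost, assuming finite moments and efficient computability. Unless the polynomial hierarchy collapses, efficient no-regret learning is possible **if and only if the marginal is Gaussian** (Theorem 1). The marginal is fixed in advance. It may be smooth and strongly log-concave, and it may share any finite number of moments with the Gaussian. The lower bound allows the sender to output arbitrary circuits, whose signals need not be efficiently decodable. The static problem is NP-hard for each such non-Gaussian marginal (Theorem 2).

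In the hardness results of [7] and [10], the reduction chooses the prior together with the payoffs. Here it can only choose the matrix of one quadratic cost. On the information-theoretic side, NP-hardness arises in precoder design at high signal-to-noise ratio [11], and optimal test channels can be uncomputable [12]. We know of no earlier hardness result that applies to every such non-Gaussian source.

Our proof uses several known ideas. The first is that rate–distortion optimization is a search for the closest Gaussian mixture [13]. The second is that, at low signal-to-noise ratio, the divergence between two mixtures is governed by their first unequal moments [14], [15]. We need a version of this that is uniform over mixtures and polynomial in the dimension. It converts the game into a truncated moment problem whose data can move in only one direction, set by the sign of a cumulant of the prior. For a negative sign we use the Motzkin–Straus theorem [16]. For a positive sign we hide a satisfying assignment from low-order moments by secret sharing, following the idea of private circuits [17].

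*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm of a tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. Mutual information $\mathcal I$, entropy $H$, differential entropy $h$ and $\mathrm{KL}$ are in nats. The vector $G$ is standard Gaussian with law $\gamma$, and is independent of everything else.

We identify forms with symmetric tensors, and $f_j$ is the degree-$j$ part of a polynomial $f$. The Hermite tensors satisfy $\mathbb E\,\mathrm{He}_j(x+G)=x^{\otimes j}$ and $\mathbb E\langle f_j,\mathrm{He}_j(G)\rangle^2=j!\|f_j\|^2$. If $\deg f\le j$, hypercontractivity [18] and Hölder's inequality give
$$\|f(G)\|_4\le 3^{j/2}\|f(G)\|_2,\qquad \|f(G)\|_2\le 3^j\|f(G)\|_1. \tag{1}$$

In a reduction from inputs of size $n$, *polynomially bounded* means at most a fixed polynomial in $n$, which may depend on the marginal. We write $O^*(x)$ for a polynomially bounded multiple of $x$.

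## II. SYSTEM MODEL AND PROBLEM FORMULATION

The state $\omega\in\mathbb R^d$ has independent coordinates with a law $\nu$ of mean zero and variance one. A receiver's type is a rational $d\times d$ matrix $Q$ with $\|Q\|_{\rm op}\le1$. One round proceeds as follows.

- The sender announces a policy $\eta$, which is a Markov kernel from states to signals.
- A fresh state is drawn, and the receiver observes $y\sim\eta(\cdot\mid\omega)$.
- The receiver minimizes its expected cost $|Q\omega-u|^2$ by playing $u=Q\hat\omega$, where $\hat\omega=\mathbb E[\omega\mid y]$. Its type is then revealed.

Put $\Sigma_e=\mathrm{Cov}(\omega-\hat\omega)$ and $V=I-(I-Q)^\top(I-Q)$, so that $-3I\preceq V\preceq I$. The sender's cost is
$$v(\eta,Q)=\mathbb E|\omega-Q\hat\omega|^2+\mathcal I(\omega;y)=d-\mathrm{Tr}\,V+\mathrm{Tr}(V\Sigma_e)+\mathcal I(\omega;y). \tag{2}$$
Let $v^*(Q)=\inf_\eta v(\eta,Q)$, and define the regret by
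$$R_T=\sup_{Q_1,\dots,Q_T}\Big\{\mathbb E\sum_{t=1}^T v(\eta_t,Q_t)-\inf_\eta\sum_{t=1}^T v(\eta,Q_t)\Big\}.$$
Costs are nonnegative and silence costs $d$, so a silent sender has $R_T\le dT$.

Any other positive weight on information gives the same game after the sender's quadratic cost is rescaled. In [9], the signaling cost is minus the differential entropy of the estimation error. For Gaussian priors and linear plus noise policies, this equals $\mathcal I(\omega;y)$ up to a constant. For other priors the two differ, and we use mutual information, as in [2], [3].

Let $[x]_q$ be $x$ rounded down to multiples of $2^{-q}$ and clipped to $[-2^q,2^q]$, coordinatewise.

**Definition 1.** The law $\nu$ is *regular* if all its moments are finite and the following can be done in time $\mathrm{poly}(q)$: computing any fixed moment to $q$ bits, and producing a circuit that samples $[\omega_1]_q$ within total variation $2^{-q}$.

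The standardized Gaussian, uniform, exponential, Laplace and fair coin laws are regular.

**Definition 2.** A sender is *efficient* if it is a randomized algorithm that, in each round, runs in time polynomial in $d$, $T$ and the length of the past types. It announces a precision $q$ and a randomized Boolean circuit that maps $[\omega]_q$ to $y$.

**Theorem 1.** *Let $\nu$ be regular.*

*(a) If $\nu$ is Gaussian, an efficient sender has $R_T=\mathcal O(d(1+\log T))$.*

*(b) Let $\nu$ be non-Gaussian, $\alpha\in(0,1)$ and $c>0$. Suppose that an efficient sender has*
$$R_T\le d^{1-\alpha}T+d^cT^{1-\alpha}\quad\text{for all }d\ge2,\ T\ge1,$$
*even if only on constant sequences of types. Then $\mathrm{coNP}\subseteq\mathrm{AM}$, and the polynomial hierarchy collapses.*

Part (a) is essentially the result of [9], and part (b) is our main result.

### A. Solving the Static Game

For a square-integrable $X\in\mathbb R^p$, the rate–distortion Lagrangian is
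$$\mathcal J(X)=\inf_Z\ \tfrac12\mathbb E|X-Z|^2+\mathcal I(X;Z),$$
where $Z$ ranges over random vectors jointly distributed with $X$.

**Theorem 2.** *Let $\nu$ be regular and non-Gaussian, and let $\alpha\in(0,1)$. Computing $v^*(Q)$ within additive error $d^{1-\alpha}$ is NP-hard under polynomial-time Turing reductions. The same holds for $\mathcal J(A\omega)$, given a rational matrix $A$ with $\|A\|_{\rm op}\le2$.*

We use the following standard properties, whose proof is in Appendix A.

**Lemma 1.**

*(a) If $V=\frac12A^\top A$, the infimum of (2) is $d-\mathrm{Tr}\,V+\mathcal J(A\omega)$.*

*(b) $\mathcal J$ is additive over independent blocks.*

*(c) If $W_2(X,X')\le\epsilon$, then $\mathcal J(X')\le\mathcal J(X)+\epsilon\|X\|_2+\epsilon^2/2$.*

*(d) If $h(X)$ is finite, then $\mathcal J(X)=h(X)-\frac p2\log2\pi+\inf_Z\mathrm{KL}(X\,\|\,Z+G)$.*

### B. The Gaussian Prior

*Proof of Theorem 1(a).* Every policy satisfies $\mathcal I(\omega;y)\ge-\frac12\log\det\Sigma_e$. Equality holds for $y=L\omega+G$ with $L=(\Sigma_e^{-1}-I)^{1/2}$. Since $V\preceq I$, a best fixed policy has $I/2\preceq\Sigma_e\preceq I$. On this set, $\mathrm{Tr}(V\Sigma_e)-\frac12\log\det\Sigma_e$ is $\frac12$-strongly convex, with gradient norm at most $4\sqrt d$. Online gradient descent therefore has regret at most $16d(1+\log T)$ [19].

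To obtain a circuit, send $[L[\omega]_q+G]_q$. The following statements hold up to errors $\mathrm{poly}(d)2^{-\Omega(q)}$. The information is at most $-\frac12\log\det\Sigma_e$, by the Gaussian maximum entropy bound. The actual error covariance $\Sigma'$ satisfies $\Sigma'\preceq\Sigma_e$, by linear estimation. Since $-\frac12\log\det\Sigma'$ is at most the information, $\Sigma'=\Sigma_e$. Thus polynomial precision in the updates and in the sampling adds at most one to the regret. ∎

## III. FROM DISCLOSURE TO MOMENT PROBLEMS

From now on, $\nu$ is regular and non-Gaussian. Let $\xi=(\omega_1-\omega_2)/\sqrt2$, with cumulants $\kappa_j$. This variable is symmetric, and it is non-Gaussian by Cramér's theorem. The Gaussian is determined by its moments, so there is a smallest $r\ge3$ with $\kappa_r\ne0$, and $r$ is even. Set
$$K=r\ \text{ if }\kappa_r<0,\qquad K=r+2\ \text{ if }\kappa_r>0.$$

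**Definition 3.** A *moment instance* consists of vectors $u_1,\dots,u_M\in\mathbb R^p$, a matrix $C\succeq0$, and numbers $0<a<b$. The quantities $p$, $M$, $b$, $1/(b-a)$ and all entries are polynomially bounded. Let $\mathcal L$ be the linear functional on polynomials given by $\mathcal L[1]=1$ and the moment–cumulant formula, with mean zero, covariance $C$, and $j$th cumulant tensor $\kappa_j\sum_iu_i^{\otimes j}$ for $j\ge3$.

- The instance is *near* if some symmetric random vector $Z$, whose moments of each fixed order are polynomially bounded, agrees with $\mathcal L$ in degrees below $K$ and satisfies $\|\mathbb EZ^{\otimes K}-\mathcal L[z^{\otimes K}]\|\le a$.
- The instance is *far* if some polynomial $P\ge0$ of degree at most $K$, with polynomially bounded coefficients, has $\|P_K\|\le1$ and $\mathcal L[P]\le-b$.

The real numbers in our instances can be computed to any polynomial number of bits in polynomial time. We round them once, in Section V.

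Given an instance, take independent copies $\xi_i$ of $\xi$ and an independent standard Gaussian vector $G'$. Put
$$S=\sum_iu_i\xi_i+C^{1/2}G',\qquad B=\sum_iu_iu_i^\top,$$
and let $W\sim\mathcal N(0,B)$ be independent of the rest. For a polynomial $\varphi$, write $\varphi^B(z)=\mathbb E\varphi(z+W)$. Since cumulants add,
$$\mathbb E\varphi(S)=\mathcal L[\varphi^B]. \tag{3}$$
The map $\varphi\mapsto\varphi^B$ is invertible and preserves the top-degree part. In bounded degree, it and its inverse preserve polynomial bounds on coefficients.

For $m\in(0,1)$, let $X=mS+G$ and $N=I+m^2B$, and define
$$D=\inf_Z\mathrm{KL}\big(X\,\|\,m(Z+W)+G\big),$$
with $Z$ independent of $W$ and $G$. Applying Lemma 1(d) twice gives
$$D=\mathcal J(N^{-1/2}X)-\mathcal J(X)+\tfrac12\log\det N. \tag{4}$$

**Lemma 2.** *For every sufficiently small inverse polynomial $m$,*
$$D\le\frac{m^{2K}(2a^2+b^2)}{6K!}\ \text{ on near instances},\qquad D\ge\frac{m^{2K}(a^2+2b^2)}{6K!}\ \text{ on far instances}.$$

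*Proof.* In this proof, the factors hidden in $O^*$ do not depend on $m$.

*Near instances.* Let $S'=Z+W$. By (3), the moments of $S'$ and $S$ agree below degree $K$. In degree $K$ they differ by a tensor of norm at most $a$.

Replace $S$ by $S\mathbf 1\{|S|\le1/m\}$, keeping $B$ fixed, and condition $S'$ on $|S'|\le1/m$. By Markov's inequality, each fixed moment changes by $O^*(m^j)$, for any fixed $j$. The first change moves $D$ by $O^*(m^j)$, by (4) and Lemma 1(c). The second costs at most $-\log\Pr(|S'|\le1/m)=O^*(m^j)$ in an upper bound on the divergence. Take $j=2K+2$.

After these changes, the density of $mS+G$ with respect to $\gamma$ is $f(x)=\mathbb E e^{m\langle S,x\rangle-m^2|S|^2/2}$. Define $f'$ from $S'$ in the same way. Both vectors are symmetric, so Jensen's inequality gives $f,f'\ge1-O^*(m^2)$. Moreover,
$$\|f-f'\|_{L^2(\gamma)}^2=\sum_{i\ge1}\frac{\|\mathbb E(mS)^{\otimes i}-\mathbb E(mS')^{\otimes i}\|^2}{i!}\le\frac{m^{2K}a^2}{K!}+O^*(m^{2K+2}).$$
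For the terms with $i>K$, we used $|mS|^i\le|mS|^{K+1}$ and the same bound for $S'$. Since $s\log(s/t)-s+t\le(s-t)^2/(2\min\{s,t\})$, we obtain
$$D\le m^{2K}\big(a^2/(2K!)+O^*(m)\big).$$

*Far instances.* Put $\hat P=(b/K!)(P+\epsilon|z|^K)$. Choose an inverse polynomial $\epsilon$, before $m$, so small that
$$-\mathcal L[\hat P]-\tfrac12K!\|\hat P_K\|^2\ge\frac{a^2+5b^2}{12K!}. \tag{5}$$
This is possible because the left side is at least $b^2/(2K!)-O^*(\epsilon)$. Let $\varphi^B=\hat P$, and define
$$g(x)=\sum_{j\le K}m^{2K-j}\langle\varphi_j,\mathrm{He}_j(x)\rangle .$$
Then $\mathbb Eg(ms+G)=m^{2K}\varphi(s)$ for every $s$.

The polynomial $m^{-K}g$ has polynomially bounded coefficients, and its top form is at least $(b\epsilon/K!)|x|^K$. Hence $g\ge-\delta$ everywhere, for some $0<\delta=O^*(m^K)$. We may assume that $\delta<1/2$. Set $\tilde g=\min\{g,\frac12-\delta\}$.

Fix any $z$ and let $Y=g(mz+mW+G)+\delta$. This is a nonnegative Gaussian polynomial with mean $m^{2K}\hat P(z)+\delta\ge\delta$. So $Y'=\delta Y/\mathbb EY$ satisfies $Y'\le Y$, and (1) gives $\|Y'\|_4=O(\delta)$. Since $\min\{t,\frac12\}\ge t-8t^4$ for $t\ge0$,
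$$\mathbb E\tilde g(mz+mW+G)\ge\mathbb E\min\{Y',\tfrac12\}-\delta\ge-O(\delta^4).$$
This bound is uniform in $z$, so it holds for $X'=m(Z+W)+G$, whatever the law of $Z$.

Apply the Donsker–Varadhan inequality to $\log(1-\tilde g)$. Using $|\tilde g|\le\min\{|g|,\frac12\}$ and $\tilde g\le g$, we get
$$\begin{aligned}\mathrm{KL}(X\|X')&\ge\mathbb E\log(1-\tilde g(X))+\mathbb E\tilde g(X')\\&\ge-\mathbb Eg(X)-\tfrac12\mathbb Eg(X)^2-\mathbb E|g(X)|^3-O(\delta^4).\end{aligned}$$
By (3), $\mathbb Eg(X)=m^{2K}\mathcal L[\hat P]$. Also, $m^{-K}g(X)=\langle\hat P_K,\mathrm{He}_K(G)\rangle+O^*(m)$ in $L^3$. Hence $m^{-2K}D$ is at least the left side of (5) minus $O^*(m)$.

Since $b^2-a^2$ is at least an inverse polynomial, both claims follow. ∎

It remains to show that near and far instances are hard to tell apart.

## IV. HARDNESS OF THE MOMENT PROBLEM

For fixed $j$ and a fixed finitely supported rational law, one can list in time $\mathrm{poly}(p)$ a distribution on $\mathbb R^p$ whose coordinates are $j$-wise independent with that law [20]. The Gaussian moments through order $2r$ lie in the interior of the convex hull of the moment curve. They are therefore the moments of such a law. We thus have an explicit vector $\bar G\in\mathbb R^p$, with polynomial support and bounded coordinates, that has Gaussian moments through degree $2r$.

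### A. Negative Cumulant

Here $K=r$. The instance will contain a form $F$ in a few of its coordinates. The many other coordinates allow a rare, large value of $Z$ to exploit any point where $F$ is negative.

**Lemma 3.** *If $\kappa_r<0$, a polynomial-time reduction maps yes-instances of Clique to near instances and no-instances to far instances.*

*Proof.* Let the graph have adjacency matrix $(A_{ij})$ and $n$ vertices, and let $2\le s\le n$ be the clique size. Put $z'=(z_1,\dots,z_n)$ and
$$F(z)=|z'|^{r-4}\Big[\Big(1-\frac1{s-1}\Big)|z'|^4-\sum_{i,j}A_{ij}z_i^2z_j^2\Big].$$
The Motzkin–Straus theorem [16] says that the maximum of $\sum A_{ij}x_ix_j$ over the simplex is one minus the reciprocal of the clique number. So $F\ge0$ in a no-instance. In a yes-instance, $F(e)\le-n^{-2}$ for some unit vector $e$.

The number $\mathbb E|F(G)|\le(rn)^{r/2}$ does not depend on $p$. Choose a polynomially bounded $p\ge n$ with
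$$3^{-r}n^{-2}p\ge2\mathbb E|F(G)|+r^{r/2}. \tag{6}$$

*The instance.* Choose a polynomially bounded $\lambda_0$ such that $\lambda_0+\langle F,\mathrm{He}_r(\bar G)\rangle/r!\ge1$ everywhere. Gaussian integration by parts gives
$$\Theta(z):=\mathbb E\Big[\Big(\lambda_0+\frac{\langle F,\mathrm{He}_r(\bar G)\rangle}{r!}\Big)\langle\bar G,z\rangle^r\Big]=\lambda|z|^r+F(z),\qquad\lambda=(r-1)!!\,\lambda_0 .$$
Thus $\Theta$ is an explicit sum of $r$th powers, and $\|\Theta\|\ge1$.

Define a monic polynomial $R$ of degree $r/2$ as follows. If $r/2$ is even, it is the square of the monic orthogonal polynomial of degree $r/4$ for $\chi^2_p$. Otherwise, $R(t)$ is $t$ times the square of the monic orthogonal polynomial of degree $(r-2)/4$ for $\chi^2_{p+2}$. Then $R\ge0$ on $[0,\infty)$, and its coefficients are polynomially bounded. Gauss or Gauss–Radau quadrature, respectively, gives a random variable $\rho\ge0$ with
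$$R(\rho^2)=0,\qquad\mathbb E\rho^{2j}=\mathbb E|G|^{2j}\quad(j<r/2).$$
Jensen's inequality and $\mathbb ER(|G|^2)\ge0$ give
$$r^{-r/2}\mathbb E|G|^r\le p^{r/2}\le\mathbb E\rho^r\le\mathbb E|G|^r. \tag{7}$$

Let $P(z)=\lambda R(|z|^2)+F(z)$, whose top form is $\Theta$. Put $\Lambda=4(\mathbb E|G|^r)^2+|\mathbb EP(G)|+1$. Take $C=I$, and choose the $u_i$ so that $\kappa_r\sum_iu_i^{\otimes r}=-\Lambda\Theta$. Then
$$\mathcal L[f]=\mathbb Ef(G)-\Lambda\langle f_r,\Theta\rangle\qquad(\deg f\le r).$$
Finally, set
$$b=\Lambda\|\Theta\|-\frac{\mathbb EP(G)}{\|\Theta\|}\ge1,\qquad a=b-\frac1{2\|\Theta\|}.$$

*No-instances.* The polynomial $P/\|\Theta\|$ is nonnegative and has $\mathcal L$-value $-b$. So the instance is far.

*Yes-instances.* Let $\mathsf U$ be the uniform probability on the unit sphere, and put $\epsilon=3^{-r}/\mathbb E|G|^{r-2}$. For a form $f$ of degree $r-2$, inequality (1) gives
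$$\epsilon|f(e)|\le\epsilon\|f\|\le\epsilon\|f(G)\|_2\le\int|f|\,d\mathsf U .$$
By the Hahn–Banach theorem, there is an even function $\phi$ with $|\phi|\le1$ and $\int f\phi\,d\mathsf U=\epsilon f(e)$ for all such $f$. On the sphere, these forms include all even polynomials of degree at most $r-2$. Hence
$$(1-\phi)\mathsf U+\tfrac\epsilon2(\delta_e+\delta_{-e})$$
is a symmetric probability measure with the moments of $\mathsf U$ below degree $r$. Draw $\theta$ from it, independently of $\rho$, and let $Z=\rho\theta$. Then $Z$ has Gaussian moments below degree $r$.

Since $\mathbb E|G|^r=(p+r-2)\mathbb E|G|^{r-2}$,
$$\mathbb EF(\theta)\le2\int|F|\,d\mathsf U-\frac\epsilon{n^2}\le\frac{2\mathbb E|F(G)|-3^{-r}n^{-2}p}{\mathbb E|G|^r}.$$
By (6) and (7), $\mathbb EP(Z)=\mathbb EF(Z)\le-1$. The tensor $\Delta=\mathbb EZ^{\otimes r}-\mathbb EG^{\otimes r}$ therefore satisfies $\langle\Theta,\Delta\rangle\le-1-\mathbb EP(G)$. Also, $\|\Delta\|^2\le\Lambda$ by (7). Consequently,
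$$\|\mathbb EZ^{\otimes r}-\mathcal L[z^{\otimes r}]\|=\|\Lambda\Theta+\Delta\|\le\Lambda\|\Theta\|+\frac{\langle\Theta,\Delta\rangle}{\|\Theta\|}+\frac{\|\Delta\|^2}{2\Lambda\|\Theta\|}\le a .$$
The instance is near. ∎

### B. Positive Cumulant

A positive cumulant can be matched by rare large values, so the obstruction moves to degree $K=r+2$. We make the moments of degree $r$ confine these values to solutions of a system of equations. The system has an easy solution in all cases. It has a second kind of solution, with the same moments through degree $r$, exactly when a formula is satisfiable.

**Lemma 4.** *From a 3-CNF formula one can compute, in polynomial time, integer linear forms $\ell_j(x_0,\dots,x_{p-1})$ and an explicitly listed distribution $\pi$ on*
$$\mathcal X=\{x\in\{\pm1\}^p:\ x_0=1,\ \ell_j(x)=0\text{ for all }j\}.$$
*The $\ell_1$-norms of the forms are bounded in terms of $r$, and the following hold.*

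*(a) If the formula is unsatisfiable, then $x_0x_1\cdots x_{K-1}=1$ on $\mathcal X$.*

*(b) If it is satisfiable, some distribution $\bar\pi$ on $\mathcal X$ has the same $r$-wise marginals as $\pi$ and makes $x_1,\dots,x_{K-1}$ independent and uniform.*

The proof is in Appendix B. We also need to correct small errors in moments.

**Lemma 5.** *Prescribe a number for each monomial of degree at most $r$ on $\mathbb R^p$. Suppose that it is zero in odd degree and within $c_rp^{-r/2}$ of the Gaussian moment, where $c_r>0$ is a small constant. Then these numbers are the moments of a symmetric measure $\mu$ with $0\le\mu\le2\gamma$.*

*Proof.* Expand a polynomial $f$ of degree at most $r$ in the Hermite basis. This shows that the absolute values of its monomial coefficients sum to $O(p^{r/2})\|f(G)\|_2$. By (1), the difference between the prescribed functional and the Gaussian one has absolute value at most $\|f(G)\|_1$. By the Hahn–Banach theorem, it is represented by a function $\phi$ with $|\phi|\le1$. Symmetrize $(1+\phi)\gamma$. ∎

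**Lemma 6.** *If $\kappa_r>0$, a polynomial-time reduction maps satisfiable 3-CNF formulas to near instances and unsatisfiable ones to far instances.*

*Proof.* Let $\mathsf M_0$ be the $K$th moment tensor of the uniform law on $\{\pm1\}^K$. Let $\mathsf M_+$ be that of the uniform law on the subgroup where the product of the coordinates is one. They differ only at entries with $K$ distinct indices, where they equal $0$ and $1$, respectively. So we can fix a constant $\epsilon>0$ with
$$(1-5\epsilon)\|\mathsf M_+\|\ge\|\mathsf M_0\|+3\epsilon .$$
We choose a large polynomial $L$, and then a small inverse polynomial $\sigma\le1/L$. The symbol $O'$ hides factors that are polynomial in $n$ and $L$ and do not depend on $\sigma$.

*The instance.* Apply Lemma 4. Put $k=r/2-1$, $\Gamma=\mathrm{diag}(1,L,\dots,L)$ and $w=(1-\epsilon)k!\,\sigma^{2k}$. In the coordinates $x$, take $C=\sigma^2\Gamma^2$, and choose the $u_i$ so that
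$$\kappa_r\sum_iu_i^{\otimes r}=w\,\mathbb E_\pi x^{\otimes r}+L\sigma^r\,\mathbb E(\Gamma\bar G)^{\otimes r}.$$
Replacing each $u_i$ by $M'$ copies of $(M')^{-1/r}u_i$ preserves this tensor and multiplies the $K$th cumulant by $(M')^{-2/r}$. With a polynomial $M'$, we make the norm of the $K$th cumulant at most $\sigma^r$. The moment–cumulant formula then gives
$$\mathcal L[f]=\begin{cases}\mathbb Ef(\sigma\Gamma G),&\deg f<r,\\ w\,\mathbb E_\pi f+(1+L)\,\mathbb Ef(\sigma\Gamma G),&f\text{ a form of degree }r,\\ O'(\sigma^r)\|f\|,&f\text{ a form of degree }K.\end{cases} \tag{8}$$

We output the image of these data under $z=\Omega x$. Here $\Omega$ is diagonal, with its first $K$ entries equal to one and the others equal to $\epsilon p^{-K/2}$. The thresholds are
$$a=k!\,\sigma^{2k}(\|\mathsf M_0\|+2\epsilon),\qquad b=k!\,\sigma^{2k}(\|\mathsf M_0\|+3\epsilon).$$

*Satisfiable formulas.* Work in the coordinates $s=(\sigma\Gamma)^{-1}x$, and write $\mathsf G_r=\mathbb EG^{\otimes r}$. We need Gaussian moments below degree $r$, and the tensor $w\mathbb E_\pi s^{\otimes r}+(1+L)\mathsf G_r$ in degree $r$. We add four symmetric measures.

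1. Let $\mu_1$ be $w$ times the symmetrized law of $s$ under $\bar\pi$. Its tensor in degree $r$ is $w\mathbb E_\pi s^{\otimes r}$. Its $s_0^{2k}$ moment is $(1-\epsilon)k!$. All its other moments below degree $r$, including its mass, are $O(1/L)$.

2. Let $\mu_2$ be $1-\epsilon$ times the product of the $k$-point Gauss–Hermite quadrature in $s_0$ and a standard Gaussian in the other coordinates. Below degree $r$, its moments are those of $(1-\epsilon)\gamma$, except for a deficit of $(1-\epsilon)k!$ at $s_0^{2k}$. Write its tensor in degree $r$ as $(1-\epsilon)\mathsf G_r'$. The entries of $\mathsf G_r'$ are $O(1)$.

3. By Lemma 5, take a measure with Gaussian moments below degree $r$ and tensor $\mathsf G_r+(1-\epsilon)(\mathsf G_r-\mathsf G'_r)/L$ in degree $r$. Dilate it by $L$ and multiply it by $L^{1-r}$ to obtain $\mu_3$. Its moments below degree $r$ are $O(1/L)$. Its tensor in degree $r$ is $L\mathsf G_r+(1-\epsilon)(\mathsf G_r-\mathsf G_r')$.

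4. The moments still missing are those of $\epsilon\gamma$, up to errors $O(1/L)$ below degree $r$ and exactly in degree $r$. Lemma 5 supplies them by a measure $\mu_4\le2\epsilon\gamma$.

Both uses of Lemma 5 are valid once $L$ is a large multiple of $p^{r/2}$. The sum is a symmetric probability measure that agrees with $\mathcal L$ through degree $r+1$. Its moments of each fixed order are polynomially bounded. Let $Z$ have this law in the coordinates $z$.

In these coordinates, $\mu_2,\mu_3,\mu_4$ contribute $O'(\sigma^K)$ to the $K$th moment tensor. By Lemma 4(b), $\mu_1$ contributes $w\mathsf M_0$ on the first $K$ coordinates. Its other entries have total norm at most $w\epsilon$. By (8),
$$\|\mathbb EZ^{\otimes K}-\mathcal L[z^{\otimes K}]\|\le w(\|\mathsf M_0\|+\epsilon)+O'(\sigma^r).$$
As $r=2k+2$, this is at most $a$ for small $\sigma$.

*Unsatisfiable formulas.* Define
$$\Phi(x)=\frac{\langle\mathsf M_+,(x_0,\dots,x_{K-1})^{\otimes K}\rangle}{\|\mathsf M_+\|^2},\qquad\Psi(x)=\sum_i(x_i^2-x_0^2)^2+x_0^2\sum_j\ell_j(x)^2 .$$
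The form $\Phi$ is an average of even powers, so it is nonnegative. By symmetry it equals one on the subgroup defining $\mathsf M_+$. Hence $\Phi=1$ on $\mathcal X$, by Lemma 4(a).

Suppose that $\Psi(x)<\epsilon_0x_0^4$ for a small constant $\epsilon_0$. Then $x/x_0$ is coordinatewise within $\sqrt{\epsilon_0}$ of a sign vector. At this vector each $\ell_j$ is an integer of absolute value less than one, so the vector belongs to $\mathcal X$. By continuity, $\Phi(x)\ge(1-\epsilon)x_0^K$. With $\lambda=2/\epsilon_0$, it follows that for every $x$,
$$\Phi(x)+\lambda x_0^{r-4}\Psi(x)\ge\min\{(1-\epsilon)x_0^{r+2},\,2x_0^r\}. \tag{9}$$

Choose $c_0$ such that $\mathrm{He}_k(t)^2\ge(1-\epsilon)t^{2k}$ for $|t|\ge c_0$, and put
$$P=\Phi+\lambda x_0^{r-4}\Psi-2(1-\epsilon)x_0^r+\sigma^{2k}\mathrm{He}_k(x_0/\sigma)^2+2(c_0\sigma)^r .$$
If $|x_0|\le c_0\sigma$, the last term makes $P\ge0$. Otherwise, $P\ge0$ follows from (9) and $x_0^{r+2}-2x_0^r+x_0^{r-2}\ge0$.

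The form $\Psi$ vanishes on the support of $\pi$. So (8) gives
$$\mathcal L[P]=-2(1-\epsilon)w+k!\,\sigma^{2k}+O'(\sigma^r)\le-(1-5\epsilon)k!\,\sigma^{2k}$$
for small $\sigma$. In the coordinates $z$, the top form of $P$ is still $\Phi$, whose norm is $1/\|\mathsf M_+\|$. Thus $\|\mathsf M_+\|P$ shows that the instance is far. ∎

## V. HARDNESS OF LINEAR QUADRATIC PERSUASION

### A. The Offline Problem

**Lemma 7.** *For each $\alpha\in(0,1)$, there is a polynomial-time map from instances of an NP-complete problem to tuples $(d,Q_0,Q_1,t)$ with the following property. The difference $v^*(Q_1)-v^*(Q_0)-t$ is at most $-100d^{1-\alpha}$ on yes-instances, and at least $100d^{1-\alpha}$ on no-instances.*

*Proof.* Apply Lemma 3 or Lemma 6. Choose $m$ as in Lemma 2, small enough that $m^2(B+C)\preceq I$. In distribution,
$$X=m\sum_iu_i\xi_i+(I+m^2C)^{1/2}G .$$
Form each $\xi_i$ from two fresh coordinates of $\omega$. Replace each coordinate of $G$ by the normalized sum of $n'$ further coordinates. Under a finite fourth moment, such a sum is within $O(1/\sqrt{n'})$ of a standard Gaussian in $W_2$ [21]. We obtain a matrix $A$ with $AA^\top\preceq2I$ and $W_2(A\omega,X)=O^*(1/\sqrt{n'})$.

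Let $V_0=\frac12A^\top A$ and $V_1=\frac12A^\top N^{-1}A$. Both lie between $0$ and $I$, and they arise from the matrices $Q_i=I-(I-V_i)^{1/2}$. By Lemma 1(a), Lemma 1(c) and (4),
$$v^*(Q_1)-v^*(Q_0)=D+\mathrm{Tr}(V_0-V_1)-\tfrac12\log\det N+O^*(1/\sqrt{n'}).$$
Take $n'$ to be a large polynomial. By Lemma 2, yes- and no-instances then fall on opposite sides of a computable threshold. The margin $\delta$ is an inverse polynomial, and the dimension $d_0$ is polynomial.

Now take $n''$ block-diagonal copies. By Lemma 1(b), the margin becomes $n''\delta$ in dimension $d=n''d_0$. This exceeds $101d^{1-\alpha}$ once $(n'')^\alpha>101d_0/\delta$. Finally, round the threshold and the $Q_i$ to rationals, keeping $\|Q_i\|_{\rm op}\le1$. By (2), an error $\epsilon$ in the operator norm of $V$ changes the cost of every policy by at most $d\epsilon$. Polynomial precision therefore suffices. ∎

*Proof of Theorem 2.* Two estimates with error $d^{1-\alpha}$ decide the instance in Lemma 7. For $\mathcal J$, use Lemma 1(a) with the block copies of $A$ and $N^{-1/2}A$, and round them by Lemma 1(c). ∎

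### B. The Online Problem

A sender with small regret produces nearly optimal policies, but we may be unable to compute their costs. We show instead that a prover can certify these costs.

In *Entropy Difference*, one is given two sampling circuits whose output entropies differ by at least one bit, and must decide which is larger. This promise problem has a statistical zero-knowledge proof [22]. Hence both it and its complement are in AM [23].

**Lemma 8.** *Given circuit policies $\eta_0,\eta_1$, types $Q_0,Q_1$ and a polynomially bounded rational $t$, one can construct in polynomial time two sampling circuits and an integer $N'\ge1$ with the following property. Their entropy difference, divided by $N'$, is within one of $v(\eta_1,Q_1)-v(\eta_0,Q_0)-t$.*

*Proof.* Consider one policy, with precision $q$. Its information cost is
$$H([\omega]_q)+H(y)-H([\omega]_q,y).$$
By polarization, the rest of (2) is a constant plus a linear combination, with polynomially bounded coefficients, of the numbers $\mathbb E(\mathbb E[\zeta\mid y])^2$. Here $\zeta$ ranges over the $\omega_i$ and the $\omega_i+\omega_j$.

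Let $R$ be a power of two, and take $q'\ge\max\{q,\log_2R\}$. Compute $\zeta$ from $[\omega]_{q'}$ and clip it to $[-R,R]$, obtaining $\zeta'$. Then $\|\zeta-\zeta'\|_2=O(1/R)$. Draw a sign $\chi$ with conditional mean $\zeta'/R^3$, using fresh coins. A sign with mean $s$ has entropy $\log2-s^2/2+O(s^4)$. Therefore
$$\mathbb E(\mathbb E[\zeta\mid y])^2=2R^6\big(\log2-H(\chi,y)+H(y)\big)+O(1/R).$$

Take $R$ to be a large polynomial. Up to error $1/4$, the required quantity is now a linear combination of polynomially many entropies, with polynomially bounded coefficients. Constants are written as multiples of the entropy of a fair bit.

All these entropies concern strings whose lengths are polynomial and do not depend on $q'$. By regularity, for large polynomial $q'$, circuits sample the strings with exponentially small error in total variation. The entropy errors are then exponentially small as well. Round the coefficients to multiples of $1/N'$, for a large polynomial $N'$. Concatenate independent copies of the positive terms into one circuit, and of the negative terms into the other. ∎

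*Proof of Theorem 1(b).* Given an instance of the NP-complete problem, Arthur proceeds as follows.

1. He computes $(d,Q_0,Q_1,t)$ by Lemma 7 and sets $T=\lceil d^{c/\alpha}\rceil$.
2. For $i=0,1$, he runs the sender on the constant sequence $Q_i$. He takes $\eta_i$ to be its policy in a uniformly random round.
3. He applies Lemma 8 and runs the AM protocol for the claim that the entropy difference is positive, with error at most $1/10$.

The excess $v(\eta_i,Q_i)-v^*(Q_i)$ is nonnegative and has mean at most $2d^{1-\alpha}$. By Markov's inequality, both excesses are at most $40d^{1-\alpha}$ with probability at least $9/10$. On this event the entropy promise holds, and the difference is positive exactly for no-instances.

Arthur thus accepts no-instances with probability at least $4/5$, and yes-instances with probability at most $1/5$. All his coins may be public. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [24]. ∎

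### C. Persuasion without Signaling Costs

For the simplest discrete prior, hardness persists when information is free.

**Theorem 3.** *Let $\nu$ be uniform on $\{\pm1\}$, and delete $\mathcal I(\omega;y)$ from (2). Then Theorem 1(b) and the claim about $v^*$ in Theorem 2 still hold.*

*Proof.* In Exact Cover, we are given a $0/1$ matrix $E$ with $n$ columns and ask for $x\in\{0,1\}^n$ with $Ex=\mathbf 1$. Define
$$\psi(x,x_0)=2|Ex-x_0\mathbf 1|^2+2\sum_ix_i(x_i-x_0)-x_0^2 .$$
In a no-instance, $\psi\ge0$ on $\mathbb Z^n\times\{0,\pm1\}$. A solution $x$ has $\psi(x,1)=-1$.

Use one coin as a bit $g_0\in\{0,1\}$. Use $n$ groups of $4n^2$ coins to form a vector $g$ of counts of heads. Choose $V$ with $\|V\|_{\rm op}\le1$ and an inverse polynomial $\delta$ such that, for any two states,
$$(\omega-\omega')^\top V(\omega-\omega')=\delta\,\psi(g-g',g_0-g_0').$$
If $\omega'$ is a fresh draw from the posterior, then $\mathrm{Tr}(V\Sigma_e)$ is half the expectation of this expression. In a no-instance its minimum is zero, attained by full disclosure.

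In a yes-instance, disclose $g-g_0x$. The laws of $g$ and $g-x$ are within total variation $n/\sqrt{4n^2}=1/2$. Hence $\Pr(g_0\ne g_0')\ge1/4$, and $\mathrm{Tr}(V\Sigma_e)\le-\delta/8$.

Both bounds add over block copies. This gives Lemma 7 with $Q_0=0$ and $Q_1$ a rounding of $I-(I-V)^{1/2}$. The remaining arguments are unchanged. ∎

## VI. CONCLUSION AND DISCUSSION

We have shown that, among regular i.i.d. priors and unless the polynomial hierarchy collapses, only the Gaussian allows efficient no-regret learning in quadratic persuasion with a mutual information cost. A single nonzero higher cumulant, of any size, is enough to encode an NP-complete problem in the receiver's type. The same construction shows that the Gaussian water-filling formula has no polynomial-time counterpart for the other regular i.i.d. sources, unless P = NP.

The lower bounds are worst-case statements about the receiver's type. The gap $d^{1-\alpha}$ comes from replicating an inverse polynomial gap, and the degree of the reduction depends on $\nu$ and $\alpha$. We do not rule out an efficient sender with per-round regret $\epsilon d$ for each fixed $\epsilon>0$. Marginals with some infinite moments, other signaling costs, and the classification of marginals when information is free also remain open.

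## REFERENCES

[1] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

[2] M. Gentzkow and E. Kamenica. Costly persuasion. *American Economic Review*, 104(5), 2014.

[3] C. A. Sims. Implications of rational inattention. *Journal of Monetary Economics*, 50(3), 2003.

[4] W. Tamura. Bayesian persuasion with quadratic preferences. SSRN 1987877, 2018.

[5] J. Miao, J. Wu, and E. R. Young. Multivariate rational inattention. *Econometrica*, 90(2), 2022.

[6] M. O. Sayin and T. Başar. Bayesian persuasion with state-dependent quadratic cost measures. arXiv:1907.09070.

[7] M. Castiglioni, A. Celli, A. Marchesi, and N. Gatti. Online Bayesian persuasion. *NeurIPS*, 2020.

[8] M. Bernasconi, M. Castiglioni, A. Celli, A. Marchesi, N. Gatti, and F. Trovò. Optimal rates and efficient algorithms for online Bayesian persuasion. *ICML*, 2023.

[9] R. K. Velicheti, M. Bastopcu, S. R. Etesami, and T. Başar. Learning how to strategically disclose information. arXiv:2403.08741.

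[10] S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. *STOC*, 2016.

[11] M. Payaró and D. P. Palomar. On optimal precoding in linear vector Gaussian channels with arbitrary input distribution. arXiv:0904.4900.

[12] J. E. W. Huffmann and H. Boche. Computability of the optimizer for rate distortion functions. arXiv:2511.09412.

[13] K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Transactions on Information Theory*, 40(6), 1994.

[14] A. S. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2, 2019.

[15] H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. arXiv:2005.00738.

[16] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

[17] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.

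[18] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[19] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[20] D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics*, 7(2), 1994.

[21] E. Rio. Upper bounds for minimal distances in the central limit theorem. *Annales de l'IHP, Probabilités et Statistiques*, 45(3), 2009.

[22] O. Goldreich and S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *CCC*, 1999.

[23] W. Aiello and J. Håstad. Statistical zero-knowledge languages can be recognized in two rounds. *Journal of Computer and System Sciences*, 42(3), 1991.

[24] R. Boppana, J. Håstad, and S. Zachos. Does co-NP have short interactive proofs? *Information Processing Letters*, 25(2), 1987.

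## APPENDIX A

**Proof of Lemma 1.**

(a) We have $\mathrm{Tr}(V\Sigma_e)=\frac12\mathbb E|A\omega-A\hat\omega|^2$. For one inequality, take $Z=A\hat\omega$ and use data processing. For the other, generate $y=Z$ from $A\omega$. Then $\mathcal I(\omega;y)=\mathcal I(A\omega;Z)$, and the posterior mean has no larger squared error than $Z$.

(b) For independent blocks, $\mathcal I(X;Z)\ge\sum_i\mathcal I(X_i;Z_i)$. Product channels attain equality.

(c) Couple $X'$ with $X$ optimally, and draw $Z$ from $X$ through a nearly optimal channel. Then $\mathcal I(X';Z)\le\mathcal I(X;Z)$. Comparison with $Z=0$ lets us assume $\|X-Z\|_2\le\|X\|_2$. The triangle inequality gives the claim.

(d) Write $\mathcal I(X;Z)=\min_\mu\mathbb E\,\mathrm{KL}(P_{Z|X}\|\mu)$. The Gibbs variational principle gives
$$\mathcal J(X)=\inf_\mu\ -\mathbb E\log\int e^{-|X-z|^2/2}\mu(dz).$$
The integral is $(2\pi)^{p/2}$ times the density of $Z+G$ at $X$, where $Z\sim\mu$. ∎

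## APPENDIX B

**Proof of Lemma 4.** Work over $\mathbb F_2$. Let $a_1,\dots,a_n$ be the variables of the formula, each occurring in some clause, and add a switch $a_0$. For each clause impose $a_0b_1b_2b_3=0$, where the $b_i$ are the negations of its literals. Call $a$ *admissible* if it satisfies all these equations. The zero vector is admissible. An admissible vector with $a_0=1$ exists exactly when the formula is satisfiable.

*Constraints.* Write each $a_i$ as a sum of $s=(r+1)(4r+1)$ bits, called shares. Divide the shares of $a_0$ into $r+1$ groups of size $4r+1$. For each group $j$, add a bit $c_j$ and the *group constraint* that $c_j$ is the sum of that group.

Each clause equation expands as $t_1+\dots+t_{s^4}=0$, where each $t_j$ depends on at most four shares. As in Tseitin's parity formulas, give the clause its own complete graph on $s^4$ vertices, with a bit on each edge. Impose the *vertex constraints* that the edge bits at vertex $j$ sum to $t_j$. These can be satisfied exactly when $\sum_jt_j=0$. Every constraint involves a number of bits bounded in terms of $r$.

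For admissible $a$, let $\pi_a$ be the following distribution. Choose the shares uniformly subject to their sums. Then choose the edge bits uniformly subject to the vertex constraints.

*The joint law of the bits in any $r$ constraints does not depend on $a$.* These constraints involve at most $r$ whole groups and at most $4r$ other shares. They therefore omit at least one share of every $a_i$, so the shares they involve are independent and uniform.

Now condition on all the shares. In each complete graph, every assignment to the edges at the chosen vertices that satisfies their constraints extends to a full solution. Indeed, the remaining vertices form a nonempty connected graph whose demands sum to zero. The projection of a uniform point of an affine space is uniform on its image. So these edges are uniform subject to the chosen constraints, which depend only on the shares involved. This proves the claim.

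*Linear equations.* Represent each bit $b$ by the sign $(-1)^b$. Let $x_1,\dots,x_{r+1}$ represent $c_1,\dots,c_{r+1}$, and add the coordinate $x_0=1$. For each constraint and each of its satisfying sign patterns $\tau$, add a coordinate $x_\tau$. Impose
$$\sum_\tau(x_0+x_\tau)=2x_0,\qquad\sum_\tau\tau_i(x_0+x_\tau)=2x_i,$$
the second for every bit $i$ of the constraint. On sign vectors with $x_0=1$, these equations say that the constraint holds and that $x_\tau$ indicates its pattern. They are our forms $\ell_j$.

Every coordinate is a function of the bits of a single constraint. Hence all the $\pi_a$, viewed as distributions on $\mathcal X$, have the same $r$-wise marginals.

A point of $\mathcal X$ yields an admissible $a$, and $x_1\cdots x_{r+1}=(-1)^{a_0}$. This proves (a). For (b), take $\bar\pi=(\pi_0+\pi_a)/2$, where $a$ is admissible and $a_0=1$. Under each of the two components, the $c_j$ are uniform subject to their sum. Under the mixture they are therefore independent and uniform.

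Finally, $\pi_0$ can be generated from independent fair bits so that each coordinate depends on a bounded number of them. Replace these bits by a $j$-wise independent sample space [20], for a large constant $j$. The result is an explicitly listed distribution $\pi$ on $\mathcal X$ with the same $r$-wise marginals. ∎
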